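# Optimal Pass–Sample Trade-off for Linear Optimization over Streaming Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a stream of $n$ arms with unknown means $\mu\in[0,1]^n$, where an arm can be pulled only while it is in memory. Jin et al. (2021) showed that an $\varepsilon$-best arm, or $\varepsilon$-top-$k$ arms, can be found with the optimal number of pulls in one pass with a single-arm memory. We determine the cost of streaming for general selection problems: given any set $X$ of probability vectors over the arms, find $x\in X$ that maximizes $\langle x,\mu\rangle$ up to $\varepsilon$ with probability $1-\delta$.

For small $\varepsilon$, the worst-case sample complexity with $P$ passes is
$$\Theta\Big(\frac{n}{\varepsilon^2}\Big(\log\frac1\delta+\frac{\log n}{P^3}\Big)\Big).$$
The upper bound holds for every $X$, uses a single-arm memory, and fixes the pulls of each pass before that pass starts. The lower bound holds even with a memory of $\Theta(n/P)$ arms. Hence, at constant confidence, $\Theta((\log n)^{1/3})$ passes are necessary and sufficient to match algorithms with unlimited memory. The same formula gives the complexity with $P$ rounds of adaptivity. We also show that when $X$ is the base polytope of a matroid or polymatroid, one pass suffices to remove the $\log n$.

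## 1 Introduction

Pure exploration asks for a good decision from noisy measurements of many alternatives. The decision may be a single candidate or treatment, but it is often an assignment, a route, or a division of a budget. The streaming model of Assadi & Wang (2020) describes situations where returning to an alternative is expensive, as with a second job interview.

For the best arm and the top $k$ arms, Jin et al. (2021) proved that there is never a need to return. It is natural to ask whether this holds for selection problems in general, and if not, how much each additional pass is worth. We study two problems.

**(Problem 1) Streaming $\varepsilon$-best decision identification ($\varepsilon$-BDI).** Arm $i$ has rewards in $[0,1]$ with unknown mean $\mu_i$. We are given a nonempty compact set $X\subseteq\{x\ge0:\sum_i x_i=1\}$ and $\varepsilon,\delta\in(0,1/2)$. With probability at least $1-\delta$, we must return $x\in X$ with $\langle x,\mu\rangle\ge\max_{x'\in X}\langle x',\mu\rangle-\varepsilon$. The arms arrive in the same arbitrary order in every pass. As usual in this model, memory counts arms, including the arriving one, while statistics and computation are free.

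Unit vectors give $\varepsilon$-best arm identification ($\varepsilon$-BAI). Normalized indicators of $k$-sets give the best average over matchings, spanning trees, or any other family. Occupancy measures give policy selection with known dynamics and unknown rewards.

**(Problem 2) Streaming polymatroid $\varepsilon$-BDI.** Here $X$ is the base polytope of a known monotone submodular function $f$ with $f(\emptyset)=0$ and $f([n])=1$. This covers the best arm, the best average of $k$ arms, and the best average over the bases of a matroid.

| Problem | Result | Pulls, in units of $n/\varepsilon^2$ | Memory | #passes |
|---|---|---|---|---|
| $\varepsilon$-BAI | Jin et al. (2021) | $O(\log\frac1\delta)$ | 1 | 1 |
| $\varepsilon$-BDI | Uniform sampling | $O(\log\frac n\delta)$ | 1 | 1 |
| $\varepsilon$-BDI | **Theorem 1** | $O(\log\frac1\delta+\frac{\log n}{P^3})$ | 1 | $P$ |
| $\varepsilon$-BDI | **Theorem 2** | $\Omega(\frac{\log n}{P^3})$ | $\le cn/P$ | $P$ |
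| Polymatroids | **Theorem 3** | $O(\log\frac1{\varepsilon\delta})$ | 1 | 1 |

*Table 1. Expected sample complexity. Theorem 2 assumes $P\le(\log n)^{1/3}$ and $\varepsilon\le c/P$.*

### 1.1 State of the Art

**Streaming $\varepsilon$-BDI.** The complexity of $\varepsilon$-BAI is $\Theta(\frac n{\varepsilon^2}\log\frac1\delta)$ (Even-Dar et al., 2002; Mannor & Tsitsiklis, 2004). For families of $k$-sets, the semi-bandit regret bound of Audibert et al. (2014) gives expected error $\varepsilon$ from $O(n/\varepsilon^2)$ pulls, but it takes about $n/(k\varepsilon^2)$ adaptive rounds. For general $X$ and few passes, we know of no earlier improvement on uniform sampling. The existing multi-pass lower bounds for identification concern an unknown gap or an instance-dependent budget (Assadi & Wang, 2024; Karpov & Wang, 2025). They do not apply when $\varepsilon$ is given and the budget is worst-case.

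**Streaming polymatroid $\varepsilon$-BDI.** Zhou et al. (2014) treat the average of $k$ arms, and Chen et al. (2016) treat matroids. Both algorithms revisit arms.

### 1.2 Our Contributions

**Streaming $\varepsilon$-BDI.** Our main result is the trade-off in the abstract. It follows from Theorems 1 and 2 and the $\varepsilon$-BAI lower bound quoted above. It holds for every $P\ge1$ whenever $n\ge n_0$, $\delta\le c$ and $\varepsilon\le c/\min\{P,(\log n)^{1/3}\}$, where $n_0$ and $c$ are universal constants. In particular, no constant number of passes improves on uniform sampling by more than a constant factor.

Theorem 1 is a statement about samples, passes and arm memory. Its algorithm is obtained through the minimax theorem, and we do not claim that it is computationally efficient.

**Streaming polymatroid $\varepsilon$-BDI.** We give an explicit, efficient single-pass algorithm whose cost per arm does not depend on $n$. It is worst-case optimal when $\delta\le\varepsilon^{\Omega(1)}$.

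Throughout, $\log$ is the natural logarithm and $(v)_+=\max\{v,0\}$.

## 2 Single-Arm Memory Algorithm for $\varepsilon$-BDI

### 2.1 High Level Overview

By the minimax theorem, we may assume that $\mu$ is drawn from a known prior. This reduction is familiar from regret minimization (Bubeck et al., 2015). We pull each arm about $t/\varepsilon^2$ times, compute a cautious posterior estimate $m$ of $\mu$, and maximize $\langle x,m\rangle$.

The optimal decision $x^*$ does not depend on the sampling noise, so the raw sample means are accurate on average over $x^*$. We therefore lose only on arms where $m$ is well below the sample mean. Call this difference the *discount* of the arm. Discounts rarely exceed $O(\varepsilon)$, and they are at most about $B\approx\varepsilon\sqrt{(\log n)/t}$.

Now proceed in steps, and give an arm a larger sample whenever its accumulated discount reaches $B$. Over $J\approx B/\varepsilon$ steps, every arm has average discount $O(\varepsilon)$. A new sample can change the discounts of other arms, so this process appears to need $J$ passes. We reduce the number to $J^{2/3}$ with two operations.

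1. **Reserving.** Each arm has one unread sample in reserve. After each pass we replay all $J$ steps, reading reserves when needed. An arm holds up the replay only if a newly read sample itself accumulates discount $B$. This happens within $u$ steps with probability $n^{-\Omega(1/u^2)}$.
2. **Probing.** At each step we read samples of some random arms. This limits the number of estimates that one new sample can disturb. The argument is a form of the pinning lemma (Montanari, 2008; Raghavendra & Tan, 2012).

Along a chain of $Q$ hold-ups with delays $u_1+\dots+u_Q\le J$, the number of affected arms shrinks by a factor $n^{-\Omega(\sum u_p^{-2})}\le n^{-\Omega(Q^3/J^2)}$. So $Q\approx J^{2/3}\approx(\log n/t)^{1/3}$ passes suffice.

### 2.2 The Algorithm

Replace each reward $\rho$ by a Bernoulli variable of mean $1/4+\rho/2$, and replace $X$ by a finite $\varepsilon$-net in $\ell_1$. Up to a constant factor in $\varepsilon$, we may thus assume that rewards are bits, $\mu\in[1/4,3/4]^n$, and $X$ is finite.

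Fix a finitely supported prior on $\mu$. Let $\Lambda=\log n$ and $100\le t\le\Lambda$. Define
$$s=\lceil t/\varepsilon^2\rceil,\qquad s_k=4^ks,\qquad B=2\sqrt{\Lambda/s},\qquad \lambda=s\varepsilon/100,$$
$$J=\lceil B/\varepsilon\rceil,\qquad K=\lceil\log_2J\rceil,\qquad Q=\lceil J^{2/3}\rceil,\qquad \theta_p=2\varepsilon+p\varepsilon/Q .$$
These parameters satisfy
$$e^{-2sB^2}=n^{-8},\quad 2^{-K}B\le\varepsilon\le B,\quad J\le\min\{2B/\varepsilon,\,3\sqrt{\Lambda/t}\},\quad s_K\le4J^2s,\quad\lambda\varepsilon\ge1 .$$

For $0\le k\le K$, the *level-$k$ sample* $y_{i,k}$ is the mean of $s_k$ pulls of arm $i$. A *probe* is a uniformly random arm together with the mean of $s$ pulls of it. For $j\in[J]$, let $Z_j$ be a list of probes whose length is uniform on $\{0,\dots,\lceil n/J\rceil-1\}$. All of these objects are independent given $\mu$.

A *view* is the record of a procedure that reads some of these objects, choosing each from what it has already read. Given $\mu$ and a view, the unread objects keep their original law. For a view $\mathcal G$, define
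$$m_i(\mathcal G)=-\frac1\lambda\log\mathbb E\big[e^{-\lambda z_i}\mid\mathcal G\big],$$
where $z_i$ is the mean of $s$ further, hypothetical pulls of arm $i$.

Algorithm 1 fills a table of cells $(p,j)$, one row per pass. In each cell, $r_{p,j}(i)$ is the level that arm $i$ has requested and $\ell_{p,j}(i)$ is the level it is granted.

**Algorithm 1: Streaming $\varepsilon$-BDI for a given prior**

1. Set $\ell_{0,j}(i)=0$ for all $i$ and $j$.
2. For $p=1,\dots,Q$, make a pass that draws every undrawn $y_{i,k}$ with $k\le\min\{K,\ell_{p-1,J}(i)+1\}$. The first pass also draws $Z_1,\dots,Z_J$. After pass $p$, do the following for $j=1,\dots,J$.
   - Let $r_{p,j}(i)$ be one plus the largest level at which $i$ was flagged in a cell $(p',j')$ with $p'\le p$ and $j'<j$. It is $0$ if there is no such flag.
   - Let $\ell_{p,j}(i)=\min\{r_{p,j}(i),\,\ell_{p-1,j}(i)+1\}$.
   - Let $\mathcal G_{p,j}$ consist of $Z_1,\dots,Z_j$ and all $y_{i,k}$ with $k\le\ell_{p,j}(i)$.
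   - With $k=\ell_{p,j}(i)$, let $\beta_{p,j}(i)=y_{i,k}-m_i(\mathcal G_{p,j})$. *Flag* $i$ at level $k$ if $k<K$ and
$$\sum_{u\le j:\ \ell_{p,u}(i)=k}\big(\beta_{p,u}(i)-\theta_p\big)_+>2^{-k}B. \tag{1}$$
3. For each $j$, let $x_j\in X$ maximize $\langle x,m(\mathcal G_{Q,j})\rangle$.
4. In one more pass, estimate each $\langle x_j,\mu\rangle$ by pulling $\lceil\Lambda/\varepsilon^2\rceil$ arms drawn in advance from $x_j$. Return the $x_j$ with the largest estimate.

The pulls of each pass are known before it starts, so a single-arm memory suffices in any arrival order.

### 2.3 The Analysis

**Theorem 1.** *For every $X$, every $P\ge1$ and all $\varepsilon,\delta\in(0,1/2)$, there is an algorithm for $\varepsilon$-BDI that uses at most $P$ passes, a single-arm memory, and*
$$O\Big(\frac n{\varepsilon^2}\Big(\log\frac1\delta+\frac{\log n}{P^3}\Big)\Big)$$
*pulls in expectation on every instance. It fixes the pulls of each pass before the pass starts.*

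We first analyze Algorithm 1 under its prior, assuming that $n$ exceeds a universal constant. We remove the prior at the end. We use Hoeffding's lemma in the following form: if $y$ is the mean of $h$ pulls of arm $i$, then $\mathbb E[e^{\gamma(y-\mu_i)}\mid\mu]\le e^{\gamma^2/(8h)}$ for all real $\gamma$.

**Lemma 1.** *(a) For every view $\mathcal G$, we have $\mathbb E[e^{\lambda(m_i(\mathcal G)-\mu_i)}\mid\mathcal G]\le1$.*

*(b) Let $\mathcal G_0\subseteq\mathcal G_1\subseteq\cdots$ be views. Let $E$ be an event determined by $\mathcal G_0$ on which $y_{i,k}$ is unread in $\mathcal G_0$. For $v\ge0$,*
$$\Pr\big(E\cap\{\exists u:\ y_{i,k}\text{ is read in }\mathcal G_u,\ y_{i,k}-m_i(\mathcal G_u)>2\varepsilon+v\}\big)\le\Pr(E)\,e^{-2s_k(\varepsilon+v)^2}.$$

*Proof.* By Jensen's inequality and Hoeffding's lemma,
$$e^{-\lambda\mu_i}\le\mathbb E[e^{-\lambda z_i}\mid\mu]\le e^{-\lambda(\mu_i-\varepsilon)}.$$
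The left inequality gives (a).

For (b), let $\gamma=4s_k(\varepsilon+v)\ge\lambda$, and consider the martingale $W_u=\mathbb E[e^{\gamma(y_{i,k}-\mu_i)}\mid\mathcal G_u]$. On $E$ we have $W_0\le e^{\gamma^2/(8s_k)}$. Once $y_{i,k}$ is read, the right inequality and Jensen's inequality give
$$e^{\lambda(y_{i,k}-m_i(\mathcal G_u)-\varepsilon)}\le\mathbb E[e^{\lambda(y_{i,k}-\mu_i)}\mid\mathcal G_u]\le W_u^{\lambda/\gamma}.$$
So the event in (b) forces $\sup_uW_u>e^{\gamma(\varepsilon+v)}$. The maximal inequality for nonnegative martingales finishes the proof. ∎

By definition, $r_{p,j}$ is nondecreasing in both indices. By induction on $p$, so is $\ell_{p,j}$, and $\ell_{p,j}(i)-\ell_{p-1,j}(i)\in\{0,1\}$. Hence $\mathcal G_{p,j}$ is exactly what is read when computing the cells $(p',j')$ with $p'\le p$ and $j'\le j$. It is a view, it increases in both indices, and it determines $\ell_{p',j+1}$ for all $p'\le p$.

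In cell $(p,j)$, say that arm $i$ is *changed* if $\ell_{p,j}(i)>\ell_{p-1,j}(i)$, and *waiting* if $r_{p,j}(i)>\ell_{p,j}(i)$. Let $a_{p,j}$ and $b_{p,j}$ be the expected numbers of changed and waiting arms, respectively.

**Lemma 2.** $b_{p,j}\le\sum_{u<j}n^{-8/(j-u)^2}a_{p,u}$.

*Proof.* Suppose $i$ is waiting in $(p,j)$, and let $k=\ell_{p,j}(i)=\ell_{p-1,j}(i)+1$. Then $i$ was flagged at level at least $k$ in some cell $(p',j')$ with $p'\le p$ and $j'<j$. By monotonicity, that level is $k$ and $p'=p$.

Let $u$ be the first step with $\ell_{p,u}(i)=k$. Then $2\le u<j$, and the event
$$E_{i,k,u}=\{\ell_{p,u}(i)=k,\ \ell_{p,u-1}(i)<k,\ \ell_{p-1,u}(i)<k\}$$
holds. This event is determined by $\mathcal G_{p,u-1}$, and on it $y_{i,k}$ is unread in $\mathcal G_{p,u-1}$.

The sum (1) that caused the flag has at most $j-u$ terms. So one of its discounts exceeds $2\varepsilon+2^{-k}B/(j-u)$. By Lemma 1(b) along row $p$, this happens together with $E_{i,k,u}$ with probability at most $n^{-8/(j-u)^2}\Pr(E_{i,k,u})$. Finally, $\sum_{i,k}\Pr(E_{i,k,u})\le a_{p,u}$. ∎

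The next lemma is where the probes are used. It is proved in Appendix A.

**Lemma 3.** *Let $A=350\,Q^2J^3\Lambda e^{8\lambda B}$. For $p\ge2$, the expected number of arms with $|m_i(\mathcal G_{p,j})-m_i(\mathcal G_{p-1,j})|>\varepsilon/Q$ is at most $(A-1)(a_{p,j}+n^{-7})$.*

**Lemma 4.** *With probability at least $1-n^{-5}$, no arm is waiting in any cell of row $Q$.*

*Proof.* Let $p\ge2$. Suppose that, at every step $u<j$, arm $i$ is unchanged in $(p,u)$ and its estimates in $(p,u)$ and $(p-1,u)$ differ by at most $\varepsilon/Q$. Then
$$\beta_{p,u}(i)-\theta_p\le\beta_{p-1,u}(i)-\theta_{p-1}\qquad\text{for all }u<j.$$
So each flag of $i$ in row $p$ before step $j$ also occurs in row $p-1$, and $r_{p,j}(i)=r_{p-1,j}(i)$. Such an arm is changed in $(p,j)$ only if it is waiting in $(p-1,j)$. Together with Lemma 3, this gives
$$a_{p,j}\le b_{p-1,j}+A\sum_{u<j}(a_{p,u}+n^{-7}). \tag{2}$$

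Define
$$F_{p,j}=n^{\,1-24(p-1)J^{-2/3}+16j/J}+n^{-7}.$$
By the AM–GM inequality, $8/v^2+16v/J\ge24J^{-2/3}$ for all $v>0$. Thus $n^{-8/(j-u)^2}F_{p,u}\le F_{p+1,j}$ for $u<j$. We claim that
$$a_{p,j}\le(3AJ)^jF_{p,j},\qquad b_{p,j}\le J(3AJ)^{j-1}F_{p+1,j}.$$
In each row, the second bound follows from the first by Lemma 2. The first is trivial for $p=1$, since $F_{1,j}\ge n$. For $p\ge2$ it follows by induction on $p$ and $j$, because (2) gives $a_{p,j}\le(J+2AJ)(3AJ)^{j-1}F_{p,j}$.

Now $8\lambda BJ\le16\lambda B^2/\varepsilon=0.64\Lambda$, so
$$(3AJ)^J\le n^{0.64}e^{O(\sqrt\Lambda\log\Lambda)}\le n .$$
Since $F_{Q+1,j}\le2n^{-7}$, we obtain $\sum_jb_{Q,j}\le2J^2n^{-6}\le n^{-5}$. ∎

*Proof of Correctness of Algorithm 1.* Let $x^*=x^*(\mu)$ be optimal, and write $m^j=m(\mathcal G_{Q,j})$. Consider four events.

1. No arm is waiting in row $Q$. This fails with probability at most $n^{-5}$.
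2. Every discount at level $k$ in row $Q$ is at most $2\varepsilon+2^{-k}B$. By Lemma 1(b), this fails with probability at most $(K+1)n^{-7}$.
3. $\sum_ix_i^*\sum_k(\mu_i-y_{i,k}-\varepsilon)_+\le\varepsilon$. Given $\mu$, the left side has mean at most $\sum_ke^{-2s_k\varepsilon^2}/\sqrt{s_k}\le\varepsilon e^{-t}$. So this fails with probability at most $e^{-t}$.
4. $\frac1J\sum_j\langle x_j,m^j-\mu\rangle\le\varepsilon$. By convexity and Lemma 1(a), the exponential of $\lambda$ times the left side has mean at most $1$. So this fails with probability at most $e^{-t/100}$.

Suppose all four hold. By the first, a flagged arm leaves its level at the next step. So at each level $k<K$, the sum (1) in row $Q$ is at most $2^{-k}B$ before its last term. By the second, that last term is at most $2^{-k}B$, and discounts at level $K$ are at most $\theta_Q=3\varepsilon$. Therefore every arm satisfies
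$$\sum_j(\beta_{Q,j}(i)-3\varepsilon)_+\le4B\le4J\varepsilon .$$
With the third event, this yields $\frac1J\sum_j\langle x^*,\mu-m^j\rangle\le9\varepsilon$. The fourth event and the choice of $x_j$ then give
$$\frac1J\sum_j\langle x_j,\mu\rangle\ge\frac1J\sum_j\langle x^*,m^j\rangle-\varepsilon\ge\langle x^*,\mu\rangle-10\varepsilon .$$
The estimates of the last pass are all within $\varepsilon$, except with probability $2Jn^{-2}$. Hence the output is $12\varepsilon$-optimal, except with probability at most $\delta_0=3e^{-t/100}$. ∎

*Proof of Sample Complexity of Algorithm 1.* Levels $0$ and $1$, the probes, and the last pass cost $O(ns)$ pulls. The sample $y_{i,k+2}$ is drawn only if $i$ has been flagged at level $k$.

Let $V_j$ be the maximum of $(y_{i,k}-m_i(\mathcal G_{p,j})-2\varepsilon)_+$ over the $p$ for which $y_{i,k}$ is read in $\mathcal G_{p,j}$, or $0$ if there is none. Lemma 1(b), now along column $j$, gives $\mathbb EV_j\le e^{-2s_k\varepsilon^2}/\sqrt{s_k}$. A flag at level $k$ requires $\sum_jV_j>2^{-k}B$. By Markov's inequality, its probability is at most
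$$\frac{J\,e^{-2s_k\varepsilon^2}}{B\sqrt s}\le e^{-4^k}.$$
Since $\sum_k4^{k+2}e^{-4^k}<\infty$, the expected number of pulls is at most $T=O(nt/\varepsilon^2)$. ∎

*Proof of Theorem 1.* Take $t=\max\{125\Lambda/P^3,\ 100\log(6/\delta)\}$. If $t>\Lambda$ or $n$ is bounded, one pass of uniform sampling gives the result. Otherwise Algorithm 1 makes $Q+1\le5(\Lambda/t)^{1/3}\le P$ passes.

Its number of pulls has a deterministic cap that does not depend on the prior. There are finitely many deterministic $P$-pass algorithms that respect this cap and fix each pass in advance. Define the loss of such an algorithm on $\mu$ as
$$\Pr(\text{output is not }12\varepsilon\text{-optimal})/\delta_0+\mathbb E[\text{pulls}]/T .$$
For every finitely supported prior, some algorithm has average loss at most $2$. By the minimax theorem, for every finite set of instances, some mixture of algorithms has loss at most $2$ on each of them. The set of mixtures is compact, so one mixture has loss at most $2$ on all instances. It fails with probability at most $2\delta_0\le\delta$ and uses at most $2T$ pulls in expectation. Rescaling $\varepsilon$ completes the proof. ∎

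## 3 Lower Bound for $\varepsilon$-BDI

### 3.1 High Level Overview

We embed pointer chasing (Nisan & Wigderson, 1993) in a linear objective. There are $R=\Theta(P)$ layers of arms, each of weight $1/R$. A *table* for a layer lists candidate arms, and a few good arms are hidden among them. The positions of the good arms encode the table of the next layer. Without its table, a layer looks like independent good and bad arms, so the algorithm cannot tell where precision is needed.

A wrong choice in one layer must cost $\varepsilon$, so the gap between good and bad arms is $\Theta(R\varepsilon)$. Tables must shrink from layer to layer, so a good arm can hide among $n^{\Theta(1/R)}$ bad ones. Skipping a layer then costs $\Omega\big(\frac{(\log n)/R}{(R\varepsilon)^2}\big)$ pulls per arm.

### 3.2 The Instance

Let $P\le(\log n)^{1/3}$ and let $n$ be large. Set $R=2P+2$, and let $N$ be the largest power of two not exceeding $n/R$. Define
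$$q=512,\quad d=\lfloor N^{1/(8R+8)}\rfloor,\quad w=qd\log_2N,\quad g_k=w^{R+1-k},\quad\Delta=4R\varepsilon .$$
We assume $\Delta\le1/4$. For large $n$ we have $\log d\ge(\log n)/(20R)$ and $w\le d^2$, so $w^{R+1}\le N^{1/4}$.

Each layer $k\in[R]$ has $N$ Bernoulli arms. The *type* of each arm is independently and uniformly *high* (mean $1/2+\Delta$) or *low* (mean $1/2$). The layers arrive in the order $R,R-1,\dots,1$. Leftover arms are low, arrive last, and are not used by $X$.

**Codes.** We use the coset coding of Ozarow & Wyner (1984). For $g=g_k$, choose subspaces $C_k'\subset C_k\subset\mathbb F_q^{g}$ of dimensions $3g/8$ and $5g/8$, such that neither $C_k$ nor $(C_k')^\perp$ has a nonzero vector of weight at most $g/4$. Such a pair exists, because a random pair fails with probability at most $2\cdot2^gq^{g/4}q^{-3g/8}<1$.

There are $q^{g/4}\ge2^g$ cosets of $C_k'$ in $C_k$. Assign a different coset to each string in $\{0,1\}^g$. To *encode* a string, draw a uniform element of its coset. By the condition on $(C_k')^\perp$, any $g/4$ coordinates of the encoding are uniform, whatever the string is.

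**Tables.** A table for layer $k$ is an array $M[a,b,e]$ of arms of that layer, indexed by a row $a\in[g_k]$, a symbol $b\in\mathbb F_q$, and a position $e\in[d]$. Equivalently, it is a string of $g_kw=g_{k-1}$ bits.

Draw a uniform *secret* $M_{k}\in\{0,1\}^{g_R}$ for $k=R+1$. For $k=R,\dots,1$, generate $M_k$ from $M_{k+1}$ as follows.

1. Let $c_k$ be an encoding of $M_{k+1}$.
2. In each row $a$, choose a uniform position $e_a$, and fill $M_k[a,c_k(a),e_a]$ with a uniform high arm of layer $k$.
3. Fill every other entry with a uniform low arm of layer $k$.

All draws are independent. If a required type is absent, the entry is filled arbitrarily. This happens with probability at most $R2^{1-N}$.

**Decisions.** A *route* consists of strings $M'_2,\dots,M'_{R+1}$, a codeword $c'_k$ in the coset of $M'_{k+1}$ for each $k$, and positions $e'_{k,a}\in[d]$. With $M'_1=M_1$, the route puts weight $1/(Rg_k)$ on arm $M'_k[a,c'_k(a),e'_{k,a}]$ for each $k$ and $a$. Let $X(M_1)$ be the set of resulting probability vectors. The algorithm is given $M_1$.

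When every layer has both types, the true route has value $1/2+\Delta$. If $k$ is the first layer with $c'_k\ne c_k$, then $M'_k=M_k$, and the route picks a low arm in more than $g_k/4$ rows. It therefore loses more than $\Delta/(4R)=\varepsilon$. Hence **every $\varepsilon$-optimal decision determines the secret**.

### 3.3 The Analysis

**Theorem 2.** *There are universal constants $c,n_0>0$ with the following property. For $n\ge n_0$, $1\le P\le(\log n)^{1/3}$ and $\varepsilon\le c/P$, there are a finite set $X$ and an arrival order such that any $P$-pass algorithm for $\varepsilon$-BDI with $\delta=1/3$ and a memory of at most $cn/P$ arms makes at least*
$$\frac{c\,n\log n}{\varepsilon^2P^3}$$
*pulls in expectation on some Bernoulli instance.*

Let $h=\lfloor\log d/(16\Delta^2)\rfloor$, $T_0=N(h+1)/256$ and $\eta=300d^{-1/4}$. The next lemma says that sampling a layer before seeing its table reveals almost nothing about the next table. It is proved in Appendix B.

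**Lemma 5.** *Suppose a procedure adaptively pulls arms of layer $k$, with no other information about their types, and is then told the types of at most $N/256$ arms of its choice. If it made at most $T_0$ pulls, it finally receives a table generated from a string $M$. For any two strings $M$, the laws of everything it sees are within total variation distance $\eta$.*

*Proof of Theorem 2.* Suppose that for every $M_1$ there is a correct $P$-pass algorithm for $X(M_1)$ with memory at most $N/256$ and at most $(P+1)T_0/10$ expected pulls on every Bernoulli instance. Run it on the random instance, and abort it if it would exceed $(P+1)T_0$ pulls. It still finds the secret with probability more than $1/2$. We show that this is impossible.

**Stopping times.** Let $\tau_1$ be the start of the run, before $M_1$ is given. Call layer $k$ *overspent* if it has received more than $T_0$ pulls by time $\tau_k$. In that case set $\tau_{k+1}=\tau_k$. Otherwise, let $\tau_{k+1}$ be the next moment at which the first arm of layer $k$ is about to arrive, or the end of the run if there is none.

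For $k\ge2$, unless the run has ended, $\tau_k$ is the start of a layer with index less than $k$. So the next arrival of layer $k$ is in a later pass. At most $P$ layers are overspent, and at least $P+2$ are not. Hence $\tau_{R+1}$ is the end of the run.

Let $U_k$ be the algorithm's record at time $\tau_k$, with $U_1$ empty.

**Claim.** Fix the types of all layers with index at least $k$. Set $M_k$ to an arbitrary string, and generate the lower layers and their tables as usual. For any two choices of the string, the laws of $U_k$ are within total variation distance $\eta_k=(2^{k-1}-1)\eta$.

The claim is trivial for $k=1$. Assume it for $k$. Fix $M_{k+1}$ and the types of the layers above $k$. Consider the triple formed by

- the record $U_k$;
- the types of the layer-$k$ arms in memory at time $\tau_k$;
- the table $M_k$, which is erased if layer $k$ is overspent.

The record $U_{k+1}$ is obtained from this triple by a random map that does not depend on $M_{k+1}$. If layer $k$ is overspent, then $U_{k+1}=U_k$. Otherwise, draw the types of the lower layers from their conditional law given $(U_k,M_k)$. The likelihood of the record factors over the layers, so this law is unaffected by the layer-$k$ types and by $M_{k+1}$. Then continue the run. Until $\tau_{k+1}$, the only layer-$k$ arms that can be pulled are those in memory at $\tau_k$.

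Now replace $U_k$ by the record of a run in which the lower tables are generated from the all-zero string instead of $M_k$. By the induction hypothesis, applied conditionally on $M_k$ and the layer-$k$ types, this changes the law of the triple by at most $\eta_k$. After the replacement we are in the setting of Lemma 5. Thus two choices of $M_{k+1}$ give laws of $U_{k+1}$ within $2\eta_k+\eta=\eta_{k+1}$. This proves the claim.

For $k=R+1$, the claim shows that the secret is found with probability at most $2^{-g_R}+2^R\eta$. This is $o(1)$, because $R=O((\log n)^{1/3})$ and $\log d=\Omega((\log n)^{2/3})$. We have reached a contradiction.

So some $X(M_1)$ requires more than $(P+1)T_0/10$ expected pulls. Finally, $N\ge n/(8P)$, and
$$(P+1)T_0=\Omega\Big(\frac{n\log d}{\Delta^2}\Big)=\Omega\Big(\frac{n\log n}{\varepsilon^2P^3}\Big).\qquad∎$$

## 4 Single-Pass Algorithm for Polymatroids

### 4.1 The Algorithm

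The algorithm of Jin et al. (2021) keeps pulling an arm only while it threatens to replace the incumbent. Submodularity supplies an analogue. At the moment an arm arrives, we can bound the weight it will have in the final decision, and we pull it according to that bound. Jin et al. handle borderline arms with a randomized margin. Here a shrinking margin serves the same purpose.

Number the arms in arrival order. Write $f(i\mid S)=f(S\cup\{i\})-f(S)$. Let $\varepsilon_k=2^{-k}\varepsilon$ and $t=C\log\frac1{\varepsilon\delta}$, for a large constant $C$.

**Algorithm 2: Streaming polymatroid $\varepsilon$-BDI**

1. For each arriving arm $i$, run stages $k=0,1,\dots$ as follows.
   - Let $y$ be the mean of $\lceil16^kt/\varepsilon^2\rceil$ fresh pulls.
   - Set $m_i=\varepsilon\lfloor(y-3\varepsilon_k)_+/\varepsilon\rfloor$ and $w_i=f(i\mid\{i'<i:m_{i'}\ge m_i\})$.
   - If $\varepsilon nw_i\le16^k$, move to the next arm.
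2. Sort the arms by decreasing $m_i$, putting earlier arrivals first in ties. Return $\hat x$, where $\hat x_i=f(i\mid\text{the arms before }i\text{ in this order})$.

**Theorem 3.** *Algorithm 2, run with $\varepsilon/6$ in place of $\varepsilon$, solves polymatroid $\varepsilon$-BDI in a single pass with a single-arm memory and $O(\frac n{\varepsilon^2}\log\frac1{\varepsilon\delta})$ expected pulls.*

The proof is in Appendix C.

## 5 Additional Related Work

**Limited adaptivity.** For the noisy OR and for best arm identification, about $\log^*n$ rounds are necessary and sufficient for a linear number of samples (Goyal & Saks, 2010; Agarwal et al., 2017; Jin et al., 2019). The algorithm of Theorem 1 is a $P$-round algorithm, and every $P$-round algorithm is a $P$-pass algorithm. So our trade-off is also the round–sample trade-off of $\varepsilon$-BDI, with $(\log n)^{1/3}$ in place of $\log^*n$. Anari et al. (2024) also combine speculative replay with a pinning lemma, in order to parallelize sampling from a distribution.

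**Combinatorial pure exploration.** The line of work begun by Chen et al. (2014) mainly seeks gap-dependent bounds, and it places no restriction on access to the arms.

**Regret minimization in the streaming model.** Agarwal et al. (2022) and He et al. (2025) determine trade-offs between passes, memory and regret when the decision is a single arm.

## 6 Conclusion

We determined the worst-case pass–sample trade-off for linear optimization over a stream of arms. With $P$ passes, the $\log n$ overhead of uniform sampling can be divided by $P^3$ and by no more, up to constants. For polymatroids, a single pass removes it.

Several questions remain. We do not know an efficient algorithm matching Theorem 1. Our lower bound needs $\varepsilon=O(1/P)$ and unequal weights, so coarser accuracy or families of $k$-sets may allow fewer passes. We also do not know whether the $\log(1/\varepsilon)$ in Theorem 3 is necessary. By Jin et al. (2021), it is not needed for $\varepsilon$-BAI.

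## A Proof of Lemma 3

Let $\mathcal C\subseteq\mathcal D$ be the views $\mathcal G_{p-1,j}$ and $\mathcal G_{p,j}$ with $Z_j$ left out. The levels in column $j$ do not depend on $Z_j$, so $Z_j$ is independent of $\mathcal D$ given $\mu$.

**Step 1: the new samples carry little information.** We obtain $\mathcal D$ from $\mathcal C$ by computing row $p$. This adaptively reads one new sample of each arm that is changed in $(p,j)$, and nothing else.

The mutual information between $\mu$ and a new sample is at most the expected divergence of its true law from any law chosen using the current record. Choose the law with mean $\tilde y_i$, the projection of $y_{i,0}$ onto $[1/4,3/4]$. The divergence per pull is at most
$$\frac{(\mu_i-\tilde y_i)^2}{\tilde y_i(1-\tilde y_i)}\le\frac{16}3(\mu_i-y_{i,0})^2 .$$
Hoeffding's inequality gives $\mathbb E((\mu_i-y_{i,0})^2-B^2)_+\le n^{-8}/s$. By the chain rule,
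$$I(\mu;\mathcal D\mid\mathcal C)\le\tfrac{16}3s_K\big(B^2a_{p,j}+n^{-7}/s\big)\le86J^2\Lambda\,(a_{p,j}+n^{-7}). \tag{3}$$

**Step 2: the probes bound the total change in predictions.** Let $\nu_i$ and $\nu'_i$ be the conditional laws of $z_i$ given $\mathcal G_{p,j}$ and $\mathcal G_{p-1,j}$. Regard $Z_j$ as a random prefix of probes $Y_1,\dots,Y_H$, where $H=\lceil n/J\rceil$. Each probe chooses a uniform arm, so
$$\mathbb E\sum_i\mathrm{KL}(\nu_i\|\nu'_i)=\frac nH\sum_{v=0}^{H-1}I(Y_{v+1};\mathcal D\mid\mathcal C,Y_{\le v})=\frac nH\,I(Y_{\le H};\mathcal D\mid\mathcal C)\le J\cdot I(\mu;\mathcal D\mid\mathcal C). \tag{4}$$
The last step uses data processing.

**Step 3: a moved estimate forces a large divergence.** Let $D_i=z_i-y_{i,0}$. Call arm $i$ *regular* if $\mathbb E[e^{\pm2\lambda D_i}\mid\mathcal G]\le e^{4\lambda B}$ for both signs and for both $\mathcal G=\mathcal G_{p,j}$ and $\mathcal G=\mathcal G_{p-1,j}$.

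Let $\gamma=4sB\ge2\lambda$. If one of these four inequalities fails, Jensen's inequality gives $\mathbb E[e^{\pm\gamma D_i}\mid\mathcal G]>e^{2\gamma B}$. Since $\mathbb Ee^{\pm\gamma D_i}\le e^{\gamma^2/(4s)}$, each failure has probability at most $e^{-4sB^2}=n^{-16}$.

Now let $i$ be regular, and put $\varphi=e^{-\lambda D_i}$. Its means under $\nu_i$ and $\nu'_i$ are $e^{-\lambda(m_i(\mathcal G)-y_{i,0})}$ for the two views. Both are at least $e^{-2\lambda B}$ by Jensen's inequality. If the two estimates differ by more than $\varepsilon/Q$, then, as $\lambda\varepsilon\ge1$,
$$|\nu_i\varphi-\nu'_i\varphi|\ge e^{-2\lambda B}/Q .$$
On the other hand, the Cauchy–Schwarz inequality gives
$$(\nu_i\varphi-\nu'_i\varphi)^2\le2(\nu_i\varphi^2+\nu'_i\varphi^2)\sum_z\Big(\sqrt{\nu_i(z)}-\sqrt{\nu'_i(z)}\Big)^2\le4e^{4\lambda B}\,\mathrm{KL}(\nu_i\|\nu'_i).$$
So each such arm has $\mathrm{KL}(\nu_i\|\nu'_i)\ge e^{-8\lambda B}/(4Q^2)$.

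By (3) and (4), the expected number of arms whose estimates differ by more than $\varepsilon/Q$ is at most
$$344\,Q^2J^3\Lambda e^{8\lambda B}(a_{p,j}+n^{-7})+4n^{-15}\le(A-1)(a_{p,j}+n^{-7}).\qquad∎$$

## B Proof of Lemma 5

Let $U$ be what the procedure sees before the table. Its law does not depend on $M$. Given $U$, the types are independent. Let $\pi_i$ be the conditional probability that arm $i$ is high, and let $\bar\pi$ be the average of the $\pi_i$. Call arm $i$ *exposed* if $\pi_i>\sqrt d\,(1-\pi_i)$.

**Step 1: few arms are exposed.** An exposed arm satisfies one of three conditions:

- its type was revealed;
- it was pulled more than $h$ times;
- its likelihood ratio, high against low, exceeded $\sqrt d$ within its first $h$ pulls.

When at most $T_0$ pulls are made, each of the first two conditions holds for at most $N/256$ arms. Under either type, the likelihood ratio is a submartingale whose mean after $h$ pulls is at most $(1+4\Delta^2)^h\le d^{1/4}$. By Doob's inequality, each arm satisfies the third condition with probability at most $d^{-1/4}$. So it holds for at most $N/256$ arms, except with probability $256d^{-1/4}$.

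Also, $\bar\pi$ is a conditional expectation of the fraction of high arms. By Chebyshev's inequality, $\bar\pi\in[1/4,3/4]$ except with probability $4/N$.

If more than $T_0$ pulls were made, no table is shown. So from now on, fix $U$ with at most $3N/256$ exposed arms and $\bar\pi\in[1/4,3/4]$.

**Step 2: the entries are nearly independent.** Generate each table entry by drawing uniform arms until one has the required type. Compare this with an ideal process in which each draw of arm $i$ gets a fresh type, high with probability $\pi_i$. The two processes can be coupled to agree until some arm is drawn twice.

The ideal process makes at most $4N^{1/4}$ draws in expectation. A repeat among the first $N^{1/3}$ draws has probability at most $N^{-1/3}$. So the two laws of the table are within distance $5N^{-1/12}$.

In the ideal process, the entries are independent given the planted positions. A planted entry has law $\nu_1(i)\propto\pi_i$, and every other entry has law $\nu_0(i)\propto1-\pi_i$.

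**Step 3: most rows reveal nothing.** Let $L(i)=\nu_1(i)/\nu_0(i)$ for unexposed arms, and $L(i)=0$ for exposed arms. Then $0\le L\le3\sqrt d$, and the mean of $L$ under $\nu_0$ lies in $[61/64,1]$.

For a row of the table, let $\bar L_b$ be the average of $L$ over the $d$ entries with symbol $b$. The law of a row whose planted symbol is $b$ dominates the measure $\bar L_b\,\nu_0^{\otimes qd}$. Under $\nu_0^{\otimes qd}$, each $\bar L_b$ has variance at most $3/\sqrt d$. Hence, for large $n$,
$$\mathbb E\min_b\bar L_b\ge\frac{61}{64}-q\sqrt3\,d^{-1/4}\ge\frac78 .$$
So the $q$ possible laws of a row share a common component of mass $7/8$. We can therefore generate the rows independently in such a way that each row consults its symbol only with probability $1/8$, independently of the codeword.

By Hoeffding's inequality, at most $g_k/4$ symbols are consulted, except with probability $e^{-g_k/32}$. In that case the consulted symbols are uniform, whatever $M$ is. The total distance is at most
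$$256d^{-1/4}+4/N+10N^{-1/12}+e^{-g_k/32}\le\eta.\qquad∎$$

## C Proof of Theorem 3

We show that Algorithm 2 with parameter $\varepsilon$ returns a $6\varepsilon$-optimal decision. Let $G_{i,k}$ be the indicator that stage $k$ of arm $i$ is run and its sample mean differs from $\mu_i$ by more than $\varepsilon_k$. By Hoeffding's inequality, $\mathbb EG_{i,k}\le2e^{-2\cdot4^kt}$. Below, $m_i$ and $w_i$ denote final values.

**Proof of Correctness.** The greedy vector $\hat x$ maximizes $\langle x,m\rangle$ over the base polytope (Edmonds, 1970). Let $k$ be the last stage of arm $i$. By submodularity, $\hat x_i\le w_i\le16^k/(\varepsilon n)$. If $G_{i,k}=0$, then $\mu_i-5\varepsilon\le m_i\le\mu_i$. Hence
$$\langle x^*-\hat x,\mu\rangle\le\langle x^*,\mu-m\rangle+\langle\hat x,m-\mu\rangle\le5\varepsilon+\sum_{i,k}\Big(x_i^*+\frac{16^k}{\varepsilon n}\Big)G_{i,k}.$$
For large $C$, the last sum has mean at most $\varepsilon\delta$. By Markov's inequality, it is at most $\varepsilon$ with probability at least $1-\delta$.

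**Proof of Sample Complexity.** Suppose the last stage of arm $i$ is $k\ge1$, and $G_{i,k-1}=G_{i,k}=0$. The quantity being rounded is at most $(\mu_i-4\varepsilon_k)_+$ in stage $k-1$, and at least $(\mu_i-4\varepsilon_k)_+$ in stage $k$. So $m_i$ did not decrease in the last stage, and by submodularity neither did $w_i$. Since stage $k-1$ did not stop, $16^{k-1}<\varepsilon nw_i$. In all cases, the last stage $k$ therefore satisfies
$$16^k\le1+16\varepsilon nw_i+\sum_{k'}16^{k'+1}G_{i,k'} .$$

For each grid value $v$, the numbers $w_i$ with $m_i=v$ are distinct increments of the nondecreasing sequence $f(\{i'\le i:m_{i'}\ge v\})$. They sum to at most $1$. Hence $\sum_iw_i\le1+1/\varepsilon$.

Arm $i$ costs $O(16^kt/\varepsilon^2)$ pulls. Summing over the arms and taking expectations gives $O(nt/\varepsilon^2)$. ∎
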